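# The Minimax Coverage Gap of Backward Conformal Prediction under Calibration-Dependent Size Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Conformal Prediction (BCP) fixes the size of a prediction set and reports a data-dependent miscoverage level. Liu, Zeng and Wei (2026) showed that transforming the non-conformity scores moves this level closer to the true miscoverage. However, their optimality analysis assumes that the test label has a negligible effect on the transformed calibration scores. In this work, we determine how small the coverage gap can be made without that assumption. Suppose there are $K\ge4$ classes and $n$ calibration points, each size decision reads $k$ labels, and each label is read $O(k)$ times. For $k\to\infty$ and $k=o(n)$, the minimax gap over all post-hoc valid levels is

$$(1+o(1))\cos^2\Big(\frac{\pi}{K+1}\Big)\frac{k}{n}.$$

The lower bound holds for i.i.d. data on which the prediction set never misses. It is attained by a computable score transformation followed by a correction, which also gives the coverage guarantee without a Taylor approximation. For unrestricted size rules, the gap is at least $\cos^2(\pi/(K+1))$ at every sample size. Giving up e-values does not restore consistency: the minimax bias in estimating the coverage is exactly $(1-1/K)/2$.

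## 1 Introduction

A prediction set is useful only if it is short enough to act on and its reliability is known. Backward Conformal Prediction (Gauthier et al., 2025) addresses both needs. The user supplies a size constraint rule, which may depend on the calibration set, and an e-variable supplies a miscoverage level $\tilde\alpha$ for the resulting set.

This level can be far above the true miscoverage. Liu et al. (2026) proposed ST-BCP, which narrows the gap by transforming the scores. They derived an optimal step transformation from a closed form for $\tilde\alpha$. That closed form neglects the effect of the unknown test label on the calibration scores, and the authors list their assumptions for calibration-dependent rules as a limitation. This leaves open how far any transformation, or any other e-variable, can narrow the gap for such rules.

In this work, we answer the question in terms of the number $k$ of calibration labels that the rule reads. Our key idea is that $k+1$ points can be missed together while none of them, viewed as the test point, has evidence of it. A valid level must allow for this event even if it never occurs. The event is easy to arrange under exchangeability. To arrange it for i.i.d. data, we place secret shares in the features.

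The matching upper bound must handle neighborhoods that overlap arbitrarily. We assign reciprocal weights to pairs of points and balance them using the label ranks in their neighborhoods. The same sine profile appears in both bounds.

Our contributions are as follows:

1. We prove a finite-sample lower bound on the coverage gap of every post-hoc valid level. It holds even if the rule is fully known and validity is required only for i.i.d. data.
2. We construct a score transformation and a corrected level that attain this bound, including its leading constant. In the worst case, the robust transformation of Liu et al. can be improved asymptotically by the factor $\cos^2(\pi/(K+1))$ and no further.
3. We determine the minimax bias of arbitrary coverage estimators, which separates the cost of e-values from the difficulty of the problem itself.

## 2 Preliminaries

We consider classification with $K=|\mathcal Y|\ge2$ labels. The calibration set is $D_{n+1}=\{(X_i,Y_i)\}_{i=1}^n$, and the test point has index $N=n+1$. All maps are measurable, and $0/0=0$. The score $S$ is fixed and has no ties between labels. Let $R(x,y)\in\{1,\dots,K\}$ be the rank of $y$ in increasing order of $S(x,\cdot)$.

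**Backward Conformal Prediction:** A size rule $\mathcal T(D,X)\in\{1,\dots,K\}$ is symmetric in the points of $D$. The prediction set and its miscoverage are

$$C=\{y:R(X_N,y)\le\mathcal T(D_{n+1},X_N)\},\qquad m=\mathbb P(Y_N\notin C).$$

A *level* is a statistic $\tilde\alpha(D_{n+1},X_N)\in[0,\infty]$. It is *valid* for a class of laws if each law in the class satisfies the post-hoc guarantee

$$\mathbb E\left[\frac{\mathbb I(Y_N\notin C)}{\tilde\alpha}\right]\le1.\tag{1}$$

Whenever $C=\{y:E(y)<1/\tilde\alpha\}$ for an e-variable $E$, inequality (1) holds. We call

$$\Delta(\tilde\alpha)=\mathbb E[\tilde\alpha]-m$$

the *coverage gap*. This is the objective minimized by Liu et al. (2026, Section 3.2). It excludes the error of estimating $\mathbb E[\tilde\alpha]$. The BCP coverage guarantee is the statement $\Delta\ge0$, which follows from (1) only up to a Taylor approximation.

**Score Transformation:** ST-BCP completes the data with a candidate test label $y$. It replaces each score $S_i$ by $h_i=h(S_i;D^{(i)},X_i)\ge0$, where $D^{(i)}$ contains the other $n$ points of the completed data. Then $E(y)=Nh_N/\sum_ih_i$ is an e-variable under exchangeability. The level $\tilde\alpha(h)$ is the infimum of those $\alpha>0$ for which $\{y:E(y)<1/\alpha\}$ meets the size constraint.

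Let $w(D,X)$ be the $(\mathcal T(D,X)+1)$-th smallest score at $X$, or $\infty$ if $\mathcal T=K$. A *step transformation* is $\mathbb I(s\ge w(D,X))$ times a positive function of $(D,X)$. It produces the set $C$ and the valid level

$$\tilde\alpha(h)=\max_{y\notin C}1/E(y),\tag{2}$$

where an empty maximum is zero. The optimal, computable and robust transformations of Liu et al. are all of this type. The robust one is $\mathbb I_{ro}=\mathbb I(s\ge w(D,X))$.

**Local Size Rules:** For a complete dataset $(x_i,y_i)_{i\le N}$, write

$$r_i=R(x_i,y_i),\quad t_i=\mathcal T(D^{(i)},x_i),\quad \ell_i=\mathbb I(r_i>t_i),\quad M=\sum_{i=1}^N\ell_i.$$

A rule is *$(k,d)$-local* if the features $x_1,\dots,x_N$ determine a loopless directed graph with three properties:

- Permuting the points permutes the graph.
- Out-degrees are at most $k$, and in-degrees are at most $d$.
- The size $t_i$ depends on the labels only through those $y_j$ with $i\to j$, in which case we say that $i$ *reads* $j$.

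The dependence on features is unrestricted. Throughout, $1\le k\le d\le n$. Every rule is $(n,n)$-local.

A $k$-nearest-neighbor rule on distinct points in a fixed dimension has $d=O(k)$ (Stone, 1977). The PCA and entropy rule of Liu et al. has this form once its bin thresholds are fixed. As published, its thresholds depend on all the labels.

## 3 Method

Define the minimax gap

$$\Gamma(n,k,d,K)=\sup_{\mathcal T}\ \inf_{\tilde\alpha}\ \sup_P\ |\Delta(\tilde\alpha)|.$$

The outer supremum is over feature spaces, scores and $(k,d)$-local rules. The infimum is over levels valid for all i.i.d. laws, and the inner supremum is over i.i.d. laws. Put

$$\theta=\frac{\pi}{K+1},\qquad\gamma_K=\cos^2\theta.$$

Split $N$ into parts $n_1,\dots,n_J$, all equal to $k+1$ except possibly a smaller last part. Let $\Lambda_{n,k}=\sum_gn_g^2/N^2$. If $r$ is the remainder of $N$ modulo $k+1$, then

$$\Lambda_{n,k}=\frac{k+1}{N}-\frac{r(k+1-r)}{N^2}\ \ge\ \frac{k+1}{N}-\frac{(k+1)^2}{4N^2}.\tag{3}$$

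**Theorem 3.1.** *For every $K\ge2$,*

$$\gamma_K\Lambda_{n,k}\le\Gamma(n,k,d,K)\le\frac{k+1}{N}.$$

*For every $K\ge4$,*

$$\left|\Gamma(n,k,d,K)-\gamma_K\frac{k+1}{N}\right|\le\frac1N+\frac{722\,d^2}{N^2}.$$

*The same bounds hold if exchangeable laws replace i.i.d. laws in the definition of $\Gamma$.*

This gives the asymptotic formula in the abstract, uniformly in $K\ge4$. It follows from the results of the next two subsections; see Appendix D.

### 3.1 A Lower Bound for Every Valid Level

**Hard Rule.** Divide the points into groups of $k+1$, and suppose the features reveal the total of the ranks in each group. The rule subtracts the ranks of the other group members from this total and uses the result as the size.

If the totals are correct, every prediction set ends exactly at the true label. If one total is too small by one, nearly the whole group is missed. A test point in that group cannot tell which case holds, since the discrepancy can be attributed to its own hidden label.

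**Independent Sampling.** Group totals appear to require dependent features. We avoid this by giving each feature a random tag and masked copies of its label. The masks cancel when $N$ distinct tags are present, and they reveal only the group totals.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there are a finite feature space, a score and a $(k,k)$-local rule with the following property. For every level valid for all i.i.d. laws, there is an i.i.d. law under which*

$$m=0\qquad\text{and}\qquad\mathbb E[\tilde\alpha]\ge(1-\varepsilon)\,\gamma_K\Lambda_{n,k}.$$

The proof is provided in Appendix A. For $k=n$ we have $\Lambda_{n,k}=1$. With ten classes, a valid method can therefore be forced to report an expected miscoverage of 92% for a set that always contains the true label, however large $n$ is.

**Remark 3.3.** If $4(k+1)\le N$, the bound also holds for $\mathbb E[\min(1,\tilde\alpha)]$. If sizes are capped at $t$, where $2\le t\le K$, it holds with $\gamma_t$ in place of $\gamma_K$.

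### 3.2 Optimization of Score Transformation

**Baseline.** Counting every point that reads the test label as a miss already gives the correct order.

**Proposition 3.4.** *Every $(k,d)$-local rule has a level that is valid and satisfies $0\le\Delta\le(k+1)/N$ for all exchangeable laws. The level $\tilde\alpha(\mathbb I_{ro})$ also has $\Delta\le(k+1)/N$. For $K\ge3$, the supremum of its gap over $(k,k)$-local rules and i.i.d. laws is at least $\Lambda_{n,k}$.*

The proof is in Appendix B. It remains to gain the factor $\gamma_K$.

**Sine Weights.** Let $c=2\cos\theta$, and for $r=1,\dots,K$ define

$$a(r)=\frac{\sin((r-1)\theta)}{\sin(r\theta)},\qquad b(r)=\frac{\sin((r+1)\theta)}{\sin(r\theta)}.$$

Both are non-negative. Since they equal $\cos\theta\mp\sin\theta\cot(r\theta)$, the function $a$ is increasing and $b$ is decreasing. Moreover,

$$a(r)+b(r)=c,\qquad a(r+1)\,b(r)=1\quad(r<K\text{ in the second identity}).\tag{4}$$

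**Neighborhood Balancing.** Write $i\sim j$ if $i$ and $j$ read each other. For such a pair, let

$$H_{ij}=c+\sum_{l\sim i,\ l\ne j}a(r_l),\qquad G_{ij}=c+\sum_{l\sim i,\ l\ne j}b(r_l),$$

and let $\tau_{ij}$ be $\sqrt{H_{ij}/G_{ij}}$ clipped to $[1/2,2]$. For all $i\ne j$, define

$$\rho_{ij}=\begin{cases}
\tfrac12\,a(r_i)\,b(t_j)\,(\tau_{ij}+\tau_{ji}^{-1}) & \text{if } i\sim j,\\
\gamma_K & \text{if } i\to j\text{ and }j\not\to i,\\
\ell_i/\gamma_K & \text{if } j\to i\text{ and }i\not\to j,\\
\ell_i & \text{otherwise,}
\end{cases}\qquad A_j=1+\sum_{i\ne j}\rho_{ij}.\tag{5}$$

No case of $\rho_{ij}$ depends on $y_j$. Hence $A_j=A(D^{(j)},x_j)$ for a function $A$ that is symmetric in its dataset argument. Our transformation is

$$h^{\sin}(s;D,X)=\frac{\mathbb I(s\ge w(D,X))}{A(D,X)}.$$

**Theorem 3.5.** *For every $K\ge2$ and every $(k,d)$-local rule, the levels $\tilde\alpha(h^{\sin})\le A_N/N$ are valid under exchangeability. Both satisfy*

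$$\Delta\le\frac{\gamma_K(k+1)+1+19\,d\,m}{N}.$$

The proof is provided in Appendix C. When $m=0$ and $k+1$ divides $N$, this matches Theorem 3.2 to within $1/N$. That includes unrestricted rules.

**Corrected Level.** A correction removes the dependence on $m$ and makes the gap non-negative. For a complete dataset, let

$$\bar\xi=\frac1N\sum_jA_j-M,\qquad B=\gamma_K(k+1)+1+\frac{648\,d^2}{N},$$

$$\sigma=\min\{\max\{\bar\xi,0\},B\}-\bar\xi.$$

Define

$$\tilde\alpha^{\rm cor}=\frac1N\Big(A_N+\max_{y\in\mathcal Y}\sigma(y)\Big),$$

where $\sigma(y)$ is computed on the data completed with test label $y$. Like ST-BCP, this takes at most $KN$ evaluations of the size rule. Given the graph and ranks, the remaining work is $O(KNk)$.

**Theorem 3.6.** *Let the rule be $(k,d)$-local. Suppose that $K\ge4$, or that $i\to j$ always implies $j\to i$. For every exchangeable law, $\tilde\alpha^{\rm cor}$ is valid and*

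$$0\le\Delta(\tilde\alpha^{\rm cor})\le\frac{\gamma_K(k+1)+1}{N}+\frac{722\,d^2}{N^2}.$$

The proof is in Appendix D. The left inequality is the guarantee $\mathbb P(Y_N\in C)\ge1-\mathbb E[\tilde\alpha^{\rm cor}]$, with no approximation.

### 3.3 Coverage Estimation without E-Variables

Liu et al. attribute the coverage gap mainly to Markov's inequality. To isolate its role, we drop requirement (1) and allow any real statistic $\hat m(D_{n+1},X_N)$. This includes every leave-one-out estimator.

**Theorem 3.7.**

1. *If $k<n$, every $(k,d)$-local rule has an estimator with $\mathbb E[\hat m]=m$ for all exchangeable laws.*
2. *For unrestricted rules, i.i.d. laws and every $n\ge1$,*

$$\sup_{\mathcal T}\ \inf_{\hat m}\ \sup_P\ \big|\mathbb E[\hat m]-m\big|=\frac12\Big(1-\frac1K\Big).$$

*If $\mathbb E[\hat m]\ge m$ is required for every $P$, the value in part 2 is $1-1/K$.*

The proof is in Appendix E. For local rules, the $k/n$ gap is thus a cost of post-hoc validity. For unrestricted rules, a constant gap remains for every method.

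## 4 Numerical Illustration

Table 1 evaluates our bounds at $n=200$ and $k=20$, the calibration size and neighbor count used by Liu et al. The entries are worst cases over local rules and do not describe their particular rule or datasets.

**Table 1.** Coverage gap (%) at zero miscoverage.

| $K$ | $\gamma_K$ | Lower bound, any valid level | Upper bound, $h^{\sin}$ | Lower bound, $\mathbb I_{ro}$ |
|---|---|---|---|---|
| 3 | 0.500 | 5.09 | 5.73 | 10.18 |
| 4 | 0.655 | 6.66 | 7.34 | 10.18 |
| 10 | 0.921 | 9.37 | 10.12 | 10.18 |

The available improvement is substantial for few classes and shrinks like $\pi^2/K^2$. For $K=100$, every valid level has a worst-case gap of at least 10.17%, while the gap of $\mathbb I_{ro}$ never exceeds 10.45%.

## 5 Related Work

BCP was introduced by Gauthier et al. (2025), and the closest work to ours is Liu et al. (2026). We take from the latter the objective, the symmetric parameterization and the step form of the transformation. Later work applies these methods to wireless systems (Su et al., 2026) and extends BCP to covariate shift (Meghrazi and Li, 2026). Koning and van Meer (2025) derive conformal e-values that are optimal for a given utility and alternative. Vovk (2025) compares predictors valid under independence with those valid under exchangeability. To our knowledge, no minimax lower bound on the coverage gap was previously known.

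Leave-one-out analysis of local rules goes back to Rogers and Wagner (1978). Luo and Barber (2024) and Talwar (2026) prove limits on black-box evaluation, whereas our evaluator knows the rule. Linear functions over finite fields give hard instances for generalization bounds (Gastpar et al., 2024) and cross-validation (Nachum et al., 2025). Bian and Barber (2023) use modular sums to defeat training-conditional coverage. Theorem 3.7 is in this tradition, but it gives an exact minimax value for a rule that chooses only a cutoff in a fixed ranking.

Three of our ingredients are known. The masking in Appendix A is the additive protocol for private simultaneous messages (Feige et al., 1994), repeated for every possible set of participants as in the ad hoc model (Beimel et al., 2016, 2017). The sine profile is the leading eigenvector of a path, which also underlies the inequality of Haagerup and de la Harpe (1992). Lemma C.1 is a form of an inequality for column sums of positive reciprocal matrices (Stein and Mizzi, 2007). We prove everything we use from these sources.

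## 6 Conclusion

We determined how far score transformation can narrow the coverage gap when the size rule reads calibration labels. For local rules with $K\ge4$ and $d=O(k)$, the minimax gap is asymptotically $\cos^2(\pi/(K+1))\,k/n$. A corrected step transformation attains it, and neither other e-variables nor the i.i.d. assumption improves it. For unrestricted rules, the worst-case gap does not vanish.

**Limitations.** Our results concern methods that output the top-$\mathcal T$ labels. The hard i.i.d. instance depends on $n$ and uses a large feature space, so particular rules, such as nearest neighbors in a fixed metric, may allow smaller gaps. For $K\in\{2,3\}$ with one-way reading, we obtain the sharp constant only as $m\to0$. The constant 722 is not optimized, and Theorem 3.6 improves on Proposition 3.4 only for large $n$.

## Appendix A. Proof of Theorem 3.2

Take $\mathcal Y=\{1,\dots,K\}$ and $S(x,y)=y$, so labels equal ranks. We use $1,\dots,K$ as the representatives of $\mathbb Z_K$.

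**Features and rule.** Choose $L$ so large that $N$ independent uniform *tags* in $\{1,\dots,L\}$ are distinct with probability $p\ge\sqrt{1-\varepsilon}$. Sort each $N$-element set $I$ of tags and cut it into consecutive groups of sizes $n_1,\dots,n_J$. Let $g(I,u)$ be the group of $u\in I$.

A feature $x$ consists of a tag $u$ and one message $x(I)\in\mathbb Z_K^J$ for every $N$-element set $I\ni u$.

If two of the $N$ tags coincide, the rule returns $K$. Otherwise, let $I$ be the set of tags, $g_i=g(I,u_i)$, and $\Sigma(x)=\sum_ix_i(I)$. The rule returns

$$t_i\equiv\Sigma(x)_{g_i}-\sum_{l\ne i:\ g_l=g_i}y_l\pmod K.\tag{6}$$

This rule is symmetric. Its graph is empty or a disjoint union of cliques of size at most $k+1$, so it is $(k,k)$-local.

**Distributions.** A *key* $\omega$ assigns a vector $\omega_{I,u}\in\mathbb Z_K^J$ to every pair $u\in I$. Fix a label distribution $q$. Under $P_\omega$, draw a uniform tag $U$ and an independent label $Y\sim q$, and set

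$$X(I)=\omega_{I,U}+Y e_{g(I,U)}\qquad(I\ni U),$$

where $e_1,\dots,e_J$ are the coordinate vectors.

For $v\in\mathbb Z_K^J$, let $\Omega_v$ be the set of keys with $\sum_{u\in I}\omega_{I,u}=v$ for every $I$. If $\omega\in\Omega_v$ and the tags are distinct, then $\Sigma(X)=v+\sum_iY_ie_{g_i}$, and (6) gives

$$t_i\equiv Y_i+v_{g_i}\pmod K.\tag{7}$$

In particular, $m=0$ under $P_\omega$ for every $\omega\in\Omega_0$.

Let $\mathbb Q_v$ be the uniform mixture of $P_\omega^{N}$ over $\omega\in\Omega_v$, with expectation $\mathbb E_v$. A level valid for all i.i.d. laws satisfies (1) under every $\mathbb Q_v$.

**Likelihood.** For a uniform key in $\Omega_v$, the tuples $(\omega_{I',u})_{u\in I'}$ are independent across sets $I'$. Each proper subtuple is uniform.

Condition on the labels and on distinct tags forming the set $I$. For $I'\ne I$, only a proper subtuple is used, so the messages for $I'$ are uniform. The messages for $I$ are uniform subject to their sum. Therefore, for datasets with distinct tags,

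$$\mathbb Q_v(x,y)=c_0\prod_{i=1}^Nq(y_i)\ \mathbb I\Big(\Sigma(x)=v+\sum_iy_ie_{g_i}\Big),\tag{8}$$

where $c_0>0$ depends on neither $v$ nor $y$.

**Change of measure.** Take $q(y)\propto\sin^2(y\theta)$. Then $q(y+1)/q(y)=b(y)^2$ for $y<K$. The reflection $y\mapsto K+1-y$ preserves $q$ and swaps $a$ with $b$. By (4), $\sum_yq(y)b(y)=\cos\theta$.

Let $F_g$ be the event that the tags are distinct, $g_N=g$ and $Y_N<K$. Since $b(K)=0$,

$$\lambda_g:=\mathbb E_0[\mathbb I_{F_g}\,b(Y_N)]=p\,\frac{n_g}{N}\cos\theta.$$

Take a dataset in $F_g$ with positive $\mathbb Q_0$-probability, and increase its test label by one. This map is injective. It leaves the calibration set and test feature unchanged, and hence also the size and $\tilde\alpha$. By (7), the new test label is missed. By (8), the $\mathbb Q_{-e_g}$-probability of the new dataset is $b(y_N)^2$ times the $\mathbb Q_0$-probability of the old one. Validity under $\mathbb Q_{-e_g}$ thus implies

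$$\mathbb E_0\left[\mathbb I_{F_g}\,\frac{b(Y_N)^2}{\tilde\alpha}\right]\le1.$$

On $F_g$, apply $\tilde\alpha+z^2/\tilde\alpha\ge2z$ with $z=\lambda_gb(Y_N)$. This gives

$$\mathbb E_0[\mathbb I_{F_g}\tilde\alpha]\ge2\lambda_g^2-\lambda_g^2=\lambda_g^2.$$

The events $F_g$ are disjoint, so $\mathbb E_0[\tilde\alpha]\ge p^2\gamma_K\Lambda_{n,k}$. Some $\omega\in\Omega_0$ attains at least this average. ∎

**Proof of Remark 3.3.** If $4(k+1)\le N$, then $2z\le4n_g/N\le1$. Hence $\min(1,\tilde\alpha)+z^2/\tilde\alpha\ge2z$, and the same argument applies. For a cap $t$, carry out the construction on the first $t$ labels. ∎

## Appendix B. Proof of Proposition 3.4

**Lemma B.1.** *Let $V_1,\dots,V_N$ be positive bounded functions of the complete dataset that are permuted along with the points. Suppose that $V_j$ does not depend on $y_j$ and that $\sum_j\ell_j/V_j\le1$ always. Then, under exchangeability, $V_N/N$ is a valid level and*

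$$\Delta(V_N/N)=\frac1N\,\mathbb E\Big[\frac1N\sum_jV_j-M\Big].$$

*Proof.* Exchangeability gives $\mathbb E[N\ell_N/V_N]=\mathbb E[\sum_j\ell_j/V_j]\le1$. It also gives $\mathbb E[V_N]=\mathbb E[\sum_jV_j]/N$ and $m=\mathbb E[M]/N$. ∎

To prove the proposition, take

$$V_j=1+|\{i:i\to j\}|+\sum_{i\ne j:\ i\not\to j}\ell_i.$$

Then $M\le V_j\le M+1+|\{i:i\to j\}|$. The average in-degree is at most $k$, so Lemma B.1 gives the first claim.

By (2), $\tilde\alpha(\mathbb I_{ro})=\max_{y\notin C}M(y)/N\le V_N/N$, where $M(y)$ is computed with test label $y$. This gives the second claim.

For the third, use the rule of Appendix A with $\omega\in\Omega_0$ and $q$ concentrated on label 2. Then $m=0$. When the tags are distinct, the test size is 2. Completing the data with $y=3$ lowers the size of every other member of the test group to 1, so $M(3)=n_{g_N}$. Hence $\mathbb E[\tilde\alpha(\mathbb I_{ro})]\ge p\Lambda_{n,k}$, and $p$ can be arbitrarily close to 1. ∎

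## Appendix C. Proof of Theorem 3.5

Fix a complete dataset, and abbreviate $\gamma=\gamma_K=c^2/4\ge1/4$.

**Lemma C.1.** *$W:=\sum_j\ell_j/A_j\le1$.*

*Proof.* We first show that $\rho_{ij}\rho_{ji}\ge1$ whenever $\ell_i=\ell_j=1$. Unless $i\sim j$, this is immediate from (5). For a missed point, $r_i\ge t_i+1$, so (4) and monotonicity give $a(r_i)b(t_i)\ge1$. Thus, for $i\sim j$,

$$\rho_{ij}\rho_{ji}\ge\tfrac14(\tau_{ij}+\tau_{ji}^{-1})(\tau_{ji}+\tau_{ij}^{-1})=\tfrac14\Big(\tau_{ij}\tau_{ji}+2+\frac1{\tau_{ij}\tau_{ji}}\Big)\ge1.$$

Put $z_j=1/A_j$. With all sums restricted to missed points,

$$W=\sum_jA_jz_j^2\ge\sum_jz_j^2+\sum_{i<j}(\rho_{ij}z_j^2+\rho_{ji}z_i^2)\ge\sum_jz_j^2+2\sum_{i<j}z_iz_j=W^2.$$

Hence $W\le1$. ∎

Call $i$ and $j$ *adjacent* if at least one reads the other. Define

$$\xi_j=A_j-M=1-\ell_j+\sum_{i\text{ adjacent to }j}(\rho_{ij}-\ell_i).\tag{9}$$

Since $a,b\le c\le2$, each summand lies in $[-1,8]$. Each point has at most $2d$ adjacent points. Therefore

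$$-2d\le\xi_j\le1-\ell_j+16d.\tag{10}$$

**Lemma C.2.** *Let $B_0=\gamma(k+1)+1$ and $\kappa=\max\{0,\gamma^{-1}-1-\gamma\}$. Then*

$$\sum_j(1-\ell_j)\xi_j\le NB_0+\kappa dM.$$

*The last term can be omitted if there are no one-way arcs.*

*Proof.* The terms $1-\ell_j$ in (9) contribute at most $N$. We bound the other terms by type.

*Mutual pairs.* Let $k_i=|\{j:j\sim i\}|$. By (4), $H_{ij}+G_{ij}=c(k_i+1)$. We claim that

$$\tau_{ij}G_{ij}\le\frac{c(k_i+1)}2,\qquad\frac{H_{ij}}{\tau_{ij}}\le\frac{c(k_i+1)}2.$$

Without clipping, both left sides equal $\sqrt{H_{ij}G_{ij}}$, and the claim is the AM–GM inequality. If $\tau_{ij}$ is clipped to 2, the first is at most $\sqrt{H_{ij}G_{ij}}$ and the second is $H_{ij}/2$. Clipping to $1/2$ is symmetric.

Since $a,b\le c$, we also have $G_{ij}\ge\sum_{l\sim i}b(r_l)$ and $H_{ij}\ge\sum_{l\sim i}a(r_l)$. Consequently,

$$\sum_{j\sim i}b(r_j)\tau_{ij}\le\frac{c(k_i+1)}2,\qquad\sum_{j\sim i}\frac{a(r_j)}{\tau_{ij}}\le\frac{c(k_i+1)}2.\tag{11}$$

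If $\ell_j=0$, then $b(t_j)\le b(r_j)$. Insert this into (5), and swap the names of $i$ and $j$ in the term containing $\tau_{ji}^{-1}$. By (11),

$$\begin{aligned}
\sum_j(1-\ell_j)\sum_{i\sim j}(\rho_{ij}-\ell_i)
&\le\frac12\sum_ia(r_i)\sum_{j\sim i}b(r_j)\tau_{ij}+\frac12\sum_ib(r_i)\sum_{j\sim i}\frac{a(r_j)}{\tau_{ij}}\\
&\le\sum_i\big(a(r_i)+b(r_i)\big)\frac{c(k_i+1)}4=\gamma\sum_i(k_i+1).
\end{aligned}$$

*One-way arcs.* A one-way arc $i\to j$ contributes

$$(1-\ell_j)(\gamma-\ell_i)+(1-\ell_i)\,\ell_j(\gamma^{-1}-1)\le\gamma+\kappa\ell_j.$$

At most $k-k_i$ such arcs leave $i$, and at most $d$ enter $j$. Their total is at most $\gamma\sum_i(k-k_i)+\kappa dM$. Adding the three contributions proves the lemma. ∎

We now prove the theorem. Lemmas B.1 and C.1 show that $A_N/N$ is valid. Since $\kappa\le3$, Lemma C.2 and (10) give $\sum_j\xi_j\le NB_0+19dM$. Lemma B.1 then yields $\Delta(A_N/N)\le(B_0+19dm)/N$.

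Under $h^{\sin}$, the transformed scores are $\ell_i/A_i$. For a candidate $y\notin C$, Lemma C.1 gives $E(y)=N/(A_NW)\ge N/A_N$. By (2), the valid level $\tilde\alpha(h^{\sin})$ is at most $A_N/N$. ∎

## Appendix D. Proofs of Theorems 3.6 and 3.1

For $K\ge4$ we have $\gamma\ge\cos^2(\pi/5)>0.65$, so $\gamma^2+\gamma>1$ and $\kappa=0$. Under either hypothesis of Theorem 3.6, Lemma C.2 therefore gives

$$\sum_j(1-\ell_j)\xi_j\le NB_0.\tag{12}$$

Let $V_j=A_j+\max_{y_j}\sigma$, where the maximum varies the $j$-th label and fixes everything else. Then $V_j$ does not depend on $y_j$, and $\tilde\alpha^{\rm cor}=V_N/N$.

**Validity.** We have $V_j\ge A_j+\sigma$. If $\sigma\ge0$, then $V_j>0$ and Lemma C.1 gives $\sum_j\ell_j/V_j\le1$.

Otherwise $\sigma=-s$, where $s=\bar\xi-B>0$. Put $Z=18d$ and $\eta_j=\xi_j-s$, so that $A_j+\sigma=M+\eta_j$. By (10) and $B\ge1$, we have $s\le16d$ and $|\eta_j|\le Z$. Since $N(B-B_0)=2Z^2$, inequality (12) yields

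$$\sum_j\ell_j\eta_j\ge N(B+s)-NB_0-Ms\ge2Z^2.$$

The left side is at most $MZ$, so $M\ge2Z$. Hence $V_j\ge M+\eta_j\ge M/2>0$ for every $j$. It follows that

$$\sum_j\frac{\ell_j}{V_j}\le\sum_j\frac{\ell_j}{M+\eta_j}
=\sum_j\ell_j\Big(\frac1M-\frac{\eta_j}{M^2}+\frac{\eta_j^2}{M^2(M+\eta_j)}\Big)
\le1-\frac{2Z^2}{M^2}+\frac{2Z^2}{M^2}=1.$$

Thus Lemma B.1 applies.

**Stability of the correction.** Change one label $y_l$, and let $\mathcal U=\{l\}\cup\{i:i\to l\}$. This set has at most $2d$ elements. For $i\notin\mathcal U$, the quantities $r_i$, $t_i$, $\ell_i$ and all $\tau_{ij}$ are unchanged.

A term $\rho_{ij}-\ell_i$ of (9) can therefore change only if $i$ or $j$ lies in $\mathcal U$. There are at most $8d^2$ such ordered adjacent pairs, and each term changes by at most 9. The terms $1-\ell_j$ change by at most $2d$ in total. So $\bar\xi$ changes by at most $74d^2/N$. The same holds for $\sigma$, which is a 1-Lipschitz function of $\bar\xi$.

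**Gap.** We have shown that $0\le V_j-(A_j+\sigma)\le74d^2/N$. By definition, $\bar\xi+\sigma\in[0,B]$. Hence

$$0\le\frac1N\sum_jV_j-M\le B+\frac{74d^2}N=B_0+\frac{722d^2}N.$$

Lemma B.1 completes the proof of Theorem 3.6. ∎

**Proof of Theorem 3.1.** A $(k,k)$-local rule is $(k,d)$-local, so Theorem 3.2 gives $\Gamma\ge\gamma_K\Lambda_{n,k}$. By (3) and $k+1\le2d$, this is at least $\gamma_K(k+1)/N-d^2/N^2$. Proposition 3.4 and Theorem 3.6 give the two upper bounds, using levels whose gaps are non-negative. The lower bound uses only i.i.d. laws, and the upper bounds hold for all exchangeable laws. Both versions of the theorem follow. ∎

## Appendix E. Proof of Theorem 3.7

**Local rules.** Let $o_i\le k<n$ be the out-degree of $i$, and put

$$\hat m_j=\sum_{i\ne j:\ i\not\to j}\frac{\ell_i}{n-o_i}.$$

This does not depend on $y_j$. Each $i$ appears in exactly $n-o_i$ of these sums, so $\sum_j\hat m_j=M$. By exchangeability, $\mathbb E[\hat m_N]=m$.

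**Lower bound for unrestricted rules.** Use Appendix A with $k=n$, so that $J=1$, and with $q$ uniform. We claim that $(D_{n+1},X_N)$ has the same law under $\mathbb Q_0$ and $\mathbb Q_{-1}$.

For distinct tags, sum (8) over $y_N$. Exactly one value satisfies the constraint, and its weight does not depend on $v$. If tags coincide, only a proper subtuple of the key is used for every set $I$, so the law again does not depend on $v$. This proves the claim.

By (7), the miscoverage is $0$ for every key in $\Omega_0$ and $p(1-1/K)$ for every key in $\Omega_{-1}$. Any estimator has the same mean under the two mixtures. Its absolute bias is therefore at least $p(1-1/K)/2$ under some $P_\omega$. If $\mathbb E[\hat m]\ge m$ always, the common mean is at least $p(1-1/K)$, and so is the bias under some $\omega\in\Omega_0$. Let $p\to1$.

**Upper bound for unrestricted rules.** Define

$$\hat m=\frac1K\Big(\frac1n\sum_{i=1}^nr_i-t_N+K-1\Big).$$

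Since $\mathbb E[r_i]=\mathbb E[r_N]$,

$$\mathbb E[\hat m]-m=\frac1K\,\mathbb E\big[r_N-t_N+K-1-K\ell_N\big].$$

If $\ell_N=0$, the bracket lies in $[0,K-1]$. If $\ell_N=1$, it equals $r_N-t_N-1\in[0,K-2]$. The bias thus lies in $[0,1-1/K]$, which proves the one-sided claim. Subtracting $(1-1/K)/2$ from $\hat m$ proves the two-sided claim. ∎
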